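# The Optimal Dependence on the Markov Chain in Distributed Training with Time Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training recursion of the DIVIDE framework, in which several nodes update their own parameters, with their own learning rates, along one trajectory of a finite Markov chain. Standard guarantees for smooth non-convex losses account for the dependence in the data through an eigenvalue or the mixing time. We identify the correct factor for every individual chain. For arbitrary learning rates it is the peak spectral density of bounded functions of the chain. This is at most of the order of the mixing time, can be arbitrarily smaller, and is optimal for every chain up to a universal constant. For slowly decreasing rates we prove a finer bound that also covers periodic chains. For a tuned constant rate, our upper and lower bounds match on every irreducible chain, apart from one logarithm in a term of order $1/R$ after $R$ rounds.

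## 1 INTRODUCTION

Gradient methods are run on dependent samples in forecasting (Ye et al., TMLR), decentralized learning (Even, 2023), and reinforcement learning (Karimi et al., 2019). Ye et al. model the samples of their forecasting framework DIVIDE as a finite, irreducible, aperiodic Markov chain with transition matrix $T$. Node $k$ uses the learning rate $\eta_k^r$ in round $r$. Assuming smooth losses, bounded gradients, $\sum_r\eta_k^r=\infty$ and $\sum_r\ln^2r\,(\eta_k^r)^2<\infty$, their main theorem gives

$$
\mathbb E\Big[\min_{r\le R}\|\nabla\mathcal L(\theta^r)\|^2\Big]=\mathcal O\Big(\frac{\Psi(T)}{\sum_{r\le R}\min_k\eta_k^r}\Big),\qquad \Psi(T)=\max\Big\{1,\frac1{\ln(2/(1+\lambda_\star))}\Big\},\tag{1}
$$

where $\lambda_\star$ is the second largest eigenvalue modulus of $T$. For a single tuned learning rate, smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, the benchmark rate is

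$$
\tilde{\mathcal O}\Big(\frac{L\Delta\, t_{\rm mix}}R+\sqrt{\frac{L\Delta\sigma^2\,t_{\rm mix}}R}\Big)\tag{2}
$$

(Even, 2023; see Beznosikov et al., 2023, for a batched method). Three difficulties stand between these bounds and the true rate on a given chain:

– ❶ Eigenvalues miss part of the dependence. Sliding windows of an i.i.d. series have $\Psi(T)=1/\ln2$ for every window length, so the cost of overlap is hidden in the constant of (1).

– ❷ The mixing time overstates the dependence. A rare regime or a seasonal pattern can make it huge while time averages remain accurate.

– ❸ The parameters remember recent samples. A variance bound for a fixed parameter therefore does not apply at the current iterate.

**Contributions.** We keep the algorithm unchanged and prove the following, with universal constants and without assuming bounded gradients.

➤ **The optimal factor for arbitrary rates.** We replace $\Psi(T)$ in (1), and $t_{\rm mix}$ under the root in (2), by a quantity $V\le8t_{\rm mix}$. For reversible chains $V\le\Psi(T)$. No factor of smaller order works for any chain. The weight $\ln^2r$ is also removed.

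➤ **The exact error for constant rates.** Suppose $1/(L\eta)$ exceeds a multiple of an averaged memory time $t_*$. Then the worst non-convex loss has the same noise floor, up to a constant, as the worst one-dimensional quadratic.

➤ **A threshold for the learning rate.** If $1/(L\eta)$ is below $t_*$ by a logarithmic factor, the worst-case noise floor is of order $\sigma^2$, even when the spectral gap is large.

## 2 Preliminaries

The parameter $\theta=(\theta_0,\dots,\theta_K)$ consists of a global block and $K$ local blocks. We call the owner of each block a node. The sample in round $r$ is the state $z_r\in[M]$ of a Markov chain with transition matrix $T$ and stationary distribution $\Pi$. A subscript $\Pi$ means that $z_0\sim\Pi$.

For an aperiodic chain, $t_{\rm mix}$ is the least $t\ge1$ with $\max_z\|T^t(z,\cdot)-\Pi\|_{\rm TV}\le1/4$. It satisfies (Levin & Peres, 2017, Section 4.5)

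$$
\max_z\|T^j(z,\cdot)-\Pi\|_{\rm TV}\le2^{-\lfloor j/t_{\rm mix}\rfloor}.\tag{3}
$$

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 3 The proposed framework

### 3.1 Problem formulation

The objective is $\mathcal L(\theta)=\sum_z\Pi(z)\mathcal L_z(\theta)$. Starting from a deterministic $\theta^0$, both versions of DIVIDE perform

$$
\theta_k^{r+1}=\theta_k^r-\eta_k^r\nabla_{\theta_k}\mathcal L_{z_r}(\theta^r),\qquad k=0,\dots,K,\tag{4}
$$

with deterministic rates $\eta_k^r\ge0$. We write $\bar\eta^r=\max_k\eta_k^r$ and bound

$$
\mathcal E_R:=\sum_{r<R}\sum_k\eta_k^r\,\mathbb E\|\nabla_{\theta_k}\mathcal L(\theta^r)\|^2\ \ge\ \Big(\sum_{r<R}\min_k\eta_k^r\Big)\,\mathbb E\Big[\min_{r<R}\|\nabla\mathcal L(\theta^r)\|^2\Big].\tag{5}
$$

### 3.2 Measures of dependence

Below, $h$ ranges over functions $[M]\to[-1,1]$.

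➤ **Peak spectral density.** For an aperiodic chain,

$$
V:=\max_{h,\omega}s_h(\omega),\qquad s_h(\omega):=\sum_{j\in\mathbb Z}\mathrm{Cov}_\Pi\big(h(z_0),h(z_{|j|})\big)\cos(j\omega).
$$

Spectral densities are nonnegative, and Parseval's identity gives $\mathrm{Var}_\Pi(\sum_ia_ih(z_i))\le V\sum_ia_i^2$.

➤ **Variance profile.** For $n\ge1$,

$$
v(n):=\frac1{n^2}\max_{j\le n}\max_h\mathrm{Var}_\Pi\Big(\sum_{i<j}h(z_i)\Big).
$$

The sequence $n^2v(n)$ is nondecreasing, and a sum of at most $n'$ terms splits into at most $\lceil n'/n\rceil$ sums of at most $n$ terms. Hence

$$
(n/n')^2\,v(n)\le v(n')\le4v(n)\qquad\text{for }n'\ge n.\tag{6}
$$

➤ **Memory time.** With $\bar T_t:=\frac1t\sum_{j=1}^tT^j$,

$$
t_*:=\min\Big\{t\ge1:\ \sum_z\Pi(z)\|\bar T_t(z,\cdot)-\Pi\|_{\rm TV}\le\tfrac18\Big\}.
$$

This averages over both time and the starting state. It is finite for every irreducible chain.

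*Remark* 1 (**Comparison**). For aperiodic chains $v(n)\le V/n$, and summing (3) gives $V\le8t_{\rm mix}$ and $t_*\le16t_{\rm mix}$. If the chain is also reversible, expanding $h$ in eigenfunctions gives $V\le\frac{1+\lambda_\star}{1-\lambda_\star}$. This is at most $\Psi(T)$ because $\ln x\le x-1$.

## 4 Convergence guarantees

***Assumption* 1.** The chain is time-homogeneous and irreducible.

***Assumption* 2.** Every $\nabla\mathcal L_z$ is $L$-Lipschitz, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$. For all $\theta,z,k$ we have $\|\nabla_{\theta_k}\mathcal L_z(\theta)-\nabla_{\theta_k}\mathcal L(\theta)\|\le\sigma_k$. We put $\sigma^2=\sum_k\sigma_k^2$.

The gradient bound $G$ of Ye et al. gives $\sigma_k\le2G$, and their proof also uses that $\mathcal L$ is bounded below. Our first result is in their setting.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let the chain be aperiodic with any initial law, and let all $\eta_k^r\le c/(Lt_{\rm mix})$. Then for every $R$,*

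$$
\mathcal E_R\le C\Big(\Delta+\frac{\sigma^2}L+L\,V\,\Sigma_R\Big),\qquad\Sigma_R:=\sum_{r<R}\sum_k(\sigma_k\eta_k^r)^2.
$$

Absorb $\sigma^2/L$ into $\Delta$, as Even (2023) does. A tuned constant rate then gives the average error $\mathcal O(L\Delta t_{\rm mix}/R+\sqrt{L\Delta\sigma^2V/R})$, which improves (2). The counterpart of (1) is the following.

**Corollary 1.** Under the hypotheses of Theorem 4.1, let $\sum_r(\eta_k^r)^2<\infty$ for all $k$. Then

$$
\mathbb E\Big[\min_{r<R}\|\nabla\mathcal L(\theta^r)\|^2\Big]\le C\,\frac{\Delta+\sigma^2/L+LV\Sigma_\infty}{\sum_{r<R}\min_k\eta_k^r}.
$$

If also $\sum_r\bar\eta^r=\infty$ and the ratios $\bar\eta^r/\eta_k^r$ are bounded, then $\nabla\mathcal L(\theta^r)\to0$ almost surely and in mean square.

Square-summable rates satisfy the cap from some round on, so the corollary always applies from that round, conditionally on the past. Ye et al. state last-iterate convergence without a condition on the ratios. Appendix F shows that the statement fails in that generality.

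For slowly decreasing rates, the mixing time can be removed altogether.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold and $z_0\sim\Pi$. Suppose that*

$$
0<\bar\eta^0\le\frac c{Lt_*},\qquad 0\le\eta_k^r-\eta_k^{r+1}\le L\bar\eta^r\eta_k^r\quad\text{for all }k,r.\tag{7}
$$

*Put $\ell_r=\lceil1/(L\bar\eta^r)\rceil$. Then for every $R\ge\ell_0$,*

$$
\mathcal E_R\le C\Big(\Delta+\sigma^2\sum_{r<R}\bar\eta^r\,v(\ell_r)\Big).
$$

Condition (7) allows different constant rates at different nodes. It also allows $\eta_k^r=a_k(r+r_0)^{-q_k}$ with $q_k\in(0,1)$ and large $r_0$. Some regularity is needed for periodic chains, since on a 2-cycle a rate that vanishes in odd rounds sees only one state. An initial law $\mu\ne\Pi$ costs at most a factor $\max_z\mu(z)/\Pi(z)$.

We now turn to lower bounds. Fix $T,L,\Delta$ and the $\sigma_k$, and let $z_0\sim\Pi$. Let $W(\eta,R)$ be the supremum of $\frac1R\sum_{r<R}\mathbb E\|\nabla\mathcal L(\theta^r)\|^2$ when all rates equal $\eta$. The supremum is over all dimensions, losses and initial points satisfying Assumption 2.

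**Theorem 4.3.** *Let $T$ be any irreducible chain. In (b) and (c), let $0<\eta\le1/L$ and $n=\lceil1/(L\eta)\rceil$.*

*(a) If $T$ is aperiodic, there are losses satisfying Assumption 2, and schedules with arbitrarily small rates bounded away from zero, such that $\mathcal E_R\ge cLV\Sigma_R$ for all large $R$.*

*(b) If $R\ge2n$, then $W(\eta,R)\ge c\,(L\Delta n/R+\sigma^2v(n))$. If moreover $n\ge Ct_*$, then*

$$
W(\eta,R)\asymp\frac{L\Delta n}R+\sigma^2v(n).
$$

*(c) If $Cn\ln(2n)\le\min\{t_*,R\}$, then*

$$
W(\eta,R)\asymp\frac{L\Delta n}R+\sigma^2 .
$$

Part (a) shows that $V$ is the optimal factor in Theorem 4.1 for each chain. Parts (b) and (c) give the optimally tuned rate.

**Corollary 2.** Let $W^*(R)=\inf_{0<\eta\le1/L}W(\eta,R)$ and

$$
\Upsilon(R)=\min\Big\{L\Delta,\ \inf_{n\ge1}\Big(\frac{L\Delta n}R+\sigma^2v(n)\Big)\Big\}.
$$

For every irreducible chain and every $R\ge t_*$,

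$$
c\Big(\Upsilon(R)+\min\Big\{\sigma^2,\frac{L\Delta t_*}{R\ln(2t_*)}\Big\}\Big)\le W^*(R)\le C\Big(\Upsilon(R)+\min\Big\{\sigma^2,\frac{L\Delta t_*}R\Big\}\Big).
$$

*Remark* 2 (**Scope**). The lower bounds concern recursion (4) and the averaged squared gradient, which is the quantity controlled in the proofs of (1) and (2). We do not claim them for other algorithms or for the pathwise minimum in (5).

## 5 Examples

Table 1 evaluates Corollary 2 with $L\Delta=\sigma^2=1$. In this normalization, (2) reads $\tilde{\mathcal O}(t_{\rm mix}/R+\sqrt{t_{\rm mix}/R})$.

Table 1: The tuned error on four chains, for $R\ge t_*$.

| Chain | $\Psi(T)$ | $t_{\rm mix}$ | $t_*$ | $W^*(R)$ |
|---|---|---|---|---|
| Rare regime | $\Theta(t)$ | $\Theta(t)$ | $1$ | $\mathcal O(R^{-1/2})$ |
| Seasonal | $\Theta(1/p)$ | $\Theta(1/p)$ | $\mathcal O(M)$ | $\mathcal O((M/R)^{2/3}+M\sqrt{p/R})$ |
| Sliding window | $\Theta(1)$ | $\le D$ | $\mathcal O(D)$ | $\Theta(\min\{1,\sqrt{D/R}\})$ |
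| Expander | $\Theta(1)$ | $\Theta(\ln M)$ | $\Theta(\ln M)$ | $\mathcal O(R^{-1/2}+R^{-1}\ln M)$ |

**Rare regime.** The state consists of a fresh fair coin and a regime in $\{0,1\}$. The regime moves $0\to1$ with probability $t^{-2}$ and $1\to0$ with probability $t^{-1}$, where $t\ge16$. Regime 1 has mass $1/(t+1)$. The mean one-step distance to $\Pi$ is at most $2/t$, so $t_*=1$.

Each $h$ is a function of the regime, of variance at most $4/t$, plus uncorrelated white noise. Thus $V\le(4/t)(2t)+1=9$. The bound for independent data holds uniformly in $t$, whereas (2) is vacuous for $R\le t$.

**Seasonal series.** The state advances around a cycle of length $M\ge2$, except that it is redrawn uniformly with probability $p\le1/M$. Given the reset times, the centered sums between resets are independent, have mean zero, and are bounded by $2M$. Hence $v(n)\le4M^2(1+pn)/n^2$. Summation by parts gives $\|\bar T_t(z,\cdot)-\Pi\|_{\rm TV}\le M/t$. Our bound improves as $p\to0$, while (1) and (2) diverge.

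**Sliding windows.** Let $z_r$ consist of the last $D$ terms of a sequence of independent fair signs, with $D$ odd. All rows of $T^D$ equal $\Pi$, so $\lambda_\star=0$. The majority function has correlation at least $c/\sqrt D$ with each sign in its window. Projecting its partial sums onto the signs gives $v(n)\ge cD/n$ for $n\ge2D$. With Remark 1 and (6), $v(n)\asymp\min\{1,D/n\}$. So the window length enters the true rate although it is absent from $\Psi(T)$.

**Expanders.** The lazy walk on a 3-regular expander has $V=\mathcal O(1)$ and $t_{\rm mix}=\mathcal O(\ln M)$. It can reach at most $4^t$ states within $t$ steps, so $t_*\ge c\ln M$. By Theorem 4.3(c), any fixed learning rate has a worst-case noise floor of order $\sigma^2$ once $M$ is large. Eigenvalues alone therefore cannot control $W$, even for reversible chains.

## 6 Conclusion

We determined how recursion (4) depends on its sampling chain. The peak spectral density is the optimal factor for arbitrary learning rates. For a constant rate, the variance profile sets the error and the memory time sets the largest safe rate. We locate this threshold only up to a factor $\ln(2t_*)$, and closing that gap remains open.

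## A Related work

**Upper bounds.** Bound (1) extends the analysis of Sun et al. (2018). Later non-convex guarantees use uniform bounds on the Poisson equation (Karimi et al., 2019) or mixing assumptions (Dorfman & Levy, 2022; Alacaoglu & Lyu, 2023; Even, 2023; Beznosikov et al., 2023). Even's leading term uses the stationary mean of state-wise squared noise bounds, which equals $\sigma^2$ in the worst case. Recent work treats gradient domination (Kar et al., 2026; Sarkar et al., 2026; An et al., 2026) and mirror descent on periodic chains (Biyikoglu & Srikant, 2026). Variance reduction gives faster rates by changing the algorithm (Even, 2023; Powell & Lyu, 2024; Peng, 2026).

**Variance-based analyses.** Hu et al. (2022) relate the asymptotic covariance of SGD near a minimizer to the asymptotic variance of the sampler. Closest to Theorem 4.2 is the work of Koloskova et al. (2024), from which we take the idea of cutting the run into stretches of about $1/(L\eta)$ rounds. For one constant rate, they bound the error by the second moment of the accumulated noise *conditional on the past*.

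For a Markov chain, that approach can recover the stationary variance in the leading term, at the price of a further term of order $(L\Delta\sigma t_{\rm mix}/R)^{2/3}$. Our bound uses the stationary variance only. On an expander with $t_{\rm mix}=\sqrt R$, bound (2) gives $R^{-1/4}$, the conditional variance gives $R^{-1/3}$, and our theorems give $R^{-1/2}$.

**Lower bounds.** Drori & Shamir (2020) treat SGD with independent noise. Even (2023), Beznosikov et al. (2023) and Sarkar et al. (2026) show that the mixing time is needed in the noise term for specially chosen chains. Theorem 4.3 holds for each given chain.

## B Intermediate results

Write $g=\nabla\mathcal L$ and $\xi(x,z)=\nabla\mathcal L_z(x)-g(x)$. Then $\|\xi\|\le\sigma$, $\xi$ is $2L$-Lipschitz in $x$, and $\xi(x,\cdot)$ has $\Pi$-mean zero. Let $H_r$ be the diagonal matrix that multiplies block $k$ by $\eta_k^r$.

We use the following theorem of Nesterov (1998): if $B\succeq0$ and $\|u_z\|\le1$ for all $z$, then

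$$
\sum_{z,z'}B_{zz'}\langle u_z,u_{z'}\rangle\le\frac\pi2\max_{h\in\{\pm1\}^M}h^\top Bh.
$$

The variance of a weighted sum of the $h(z_i)$ is a positive semidefinite form in $h$. So for deterministic $x$, a finite set of rounds $I$, and $j\le n$,

$$
\mathbb E_\Pi\Big\|\sum_{r\in I}H_r\xi(x,z_r)\Big\|^2\le2V\sum_{r\in I}\sum_k(\sigma_k\eta_k^r)^2,\qquad\mathbb E_\Pi\Big\|\sum_{i<j}\xi(x,z_i)\Big\|^2\le2\sigma^2n^2v(n).\tag{8}
$$

The first lemma is pathwise. It describes an *epoch* of consecutive rounds.

**Lemma B.1.** *Consider rounds $s,\dots,s+U-1$ with $U\le2n$, in which all rates are at most $\delta/(Ln)$, where $\delta\le1/72$. Put $x=\theta^s$ and*

$$
N_j=\sum_{i<j}H_{s+i}\xi(x,z_{s+i}),\qquad\Xi=\|N_U\|^2+\frac1n\sum_{j<U}\|N_j\|^2,\qquad e=\sum_{i<U}\langle g(x),H_{s+i}g(x)\rangle.
$$

*Then*

$$
L\|\theta^{s+U}-x\|^2\le36\delta e+6L\Xi,\tag{9}
$$

$$
\mathcal L(\theta^{s+U})-\mathcal L(x)\le-\tfrac12e-\langle g(x),N_U\rangle+3L\Xi,\tag{10}
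$$

$$
\sum_{i<U}\langle g(\theta^{s+i}),H_{s+i}g(\theta^{s+i})\rangle\le3e+L\Xi.\tag{11}
$$

*Proof.* Let $d_j=\theta^{s+j}-x$ and $\mathsf D=\frac1n\sum_{j<U}\|d_j\|^2$. By smoothness,

$$
d_j=-\sum_{i<j}H_{s+i}g(x)-N_j-\sum_{i<j}H_{s+i}w_i,\qquad\|w_i\|\le L\|d_i\|.
$$

The first and last sums have squared norms at most $2\delta e/L$ and $2\delta^2\mathsf D$. Thus $\|d_j\|^2\le6\delta e/L+3\|N_j\|^2+6\delta^2\mathsf D$ for $j\le U$. Add these inequalities with weight $1/n$ for $j<U$ and weight 1 for $j=U$. Absorbing $18\delta^2\mathsf D$ gives

$$
\mathsf D+\|d_U\|^2\le36\delta e/L+6\Xi,\tag{12}
$$

which implies (9).

Young's inequality gives $|\sum_i\langle g(x),H_{s+i}w_i\rangle|\le e/4+\delta L\mathsf D$. Hence

$$
\mathcal L(\theta^{s+U})-\mathcal L(x)\le\langle g(x),d_U\rangle+\tfrac L2\|d_U\|^2\le-\tfrac34e-\langle g(x),N_U\rangle+\tfrac L2(\mathsf D+\|d_U\|^2),
$$

and (12) yields (10). The left side of (11) is at most $2e+2\delta L\mathsf D$, so (12) also yields (11). $\square$

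The second lemma shows that the chain forgets its state with constant probability per epoch, outside a set whose mass is controlled by the variance profile.

**Lemma B.2.** *In each of the following statements, $\nu$ is a suitable measure of mass $1/64$.*

*(i) If the chain is aperiodic, then $T^{6t_{\rm mix}}(z,\cdot)\ge\nu$ for all $z$.*

*(ii) For every $n\ge4t_*$ there is a set $\mathcal D$ with $\Pi(\mathcal D)\ge1/4$ and $\Pi(\mathcal D^c)\le64v(n)$ such that $\frac1n\sum_{j=n+1}^{2n}T^j(z,\cdot)\ge\nu$ for $z\in\mathcal D$. Here $\nu$ does not depend on $n$.*

*Proof.* We adapt the usual comparison of separation and total variation distance (Levin & Peres, 2017). Let $P$ be a kernel preserving $\Pi$ with $\sum_z\Pi(z)\|P(z,\cdot)-\Pi\|_{\rm TV}\le1/8$. Its reversal $P^*(y,u)=\Pi(u)P(u,y)/\Pi(y)$ has the same mean distance to $\Pi$.

Let $\Gamma$ and $\Gamma^*$ be the sets of states whose rows of $P$ and $P^*$, respectively, are within $1/4$ of $\Pi$. Both have mass at least $1/2$. For $z\in\Gamma$ and $y\in\Gamma^*$, Cauchy–Schwarz gives

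$$
\frac{P^2(z,y)}{\Pi(y)}=\sum_u\frac{P(z,u)P^*(y,u)}{\Pi(u)}\ge\Big(\sum_u\min\{P(z,u),P^*(y,u)\}\Big)^2\ge\frac14 .
$$

So $P^2(z,\cdot)\ge\nu_0:=\frac14\Pi|_{\Gamma^*}$ for $z\in\Gamma$, and $\nu_0$ has mass at least $1/8$. Let $\nu\le\nu_0/8$ be the multiple of $\nu_0$ with mass $1/64$.

For (i), take $P=T^{3t_{\rm mix}}$. Then $\Gamma=[M]$ by (3).

For (ii), take $P=\bar T_{t_*}$ and put

$$
n'=n-2t_*\ge n/2,\qquad A=\frac1{n'}\sum_{j=n+1}^{n+n'}T^j,\qquad\mathcal D=\{z:A(z,\Gamma)\ge\tfrac14\}.
$$

The kernel $AP^2$ is a mixture of powers $T^j$ with $n<j\le2n$, each of weight at most $2/n$. Therefore $\frac1n\sum_{j=n+1}^{2n}T^j\ge\frac12AP^2$, and the rows of $\frac12AP^2$ indexed by $\mathcal D$ dominate $\nu_0/8$.

Under $\Pi$, the variable $A(z_0,\Gamma)\in[0,1]$ has mean at least $1/2$, so $\Pi(\mathcal D)\ge1/4$. It is the conditional expectation of an average of $n'$ consecutive values of $\mathbf 1_\Gamma$, so its variance is at most $4v(n)$. Chebyshev's inequality gives $\Pi(\mathcal D^c)\le64v(n)$. $\square$

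The third lemma addresses difficulty ❸. It replaces the current parameter by a nearby one that is essentially independent of the current state. The proof uses the splitting technique of Nummelin (1978) and Athreya & Ney (1978). The conclusion is a mean-square relative of Berbee's (1979) coupling.

**Lemma B.3.** *Let $(X_l,Z_l)$ be adapted to a filtration of finite $\sigma$-algebras $\mathcal G_l$, with $X_0$ deterministic. Given $\mathcal G_l$, let $Z_{l+1}$ have law $P_l(Z_l,\cdot)$, where the kernels $P_l$ are deterministic and $\Pi P_l=\Pi$. Suppose $P_l(z,\cdot)\ge\nu$ for $z\in\mathcal D_l$, where $\Pi(\mathcal D_l)\ge1/4$ and $\nu$ has mass $1-\rho=1/64$.*

*For each $m$ there are, on an enlarged probability space, an event $\mathcal A$ and a vector $X^*$ with these properties.*

*(a) $\mathbb P(\mathcal A^c)\le\sum_{l<m}\rho^{m-1-l}\,\mathbb P(Z_l\notin\mathcal D_l)$.*

*(b) $\mathbb E[\|X_m-X^*\|^2;\mathcal A]\le C\Lambda_m$, where $\Lambda_m:=\sum_{j<m}(m-j)^2\rho^{m-j}\,\mathbb E\|X_{j+1}-X_j\|^2$.*

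*(c) If $Z_0\sim\Pi$, then $\mathbb E[F(X^*,Z_m);\mathcal A]\le5\sup_x\sum_z\Pi(z)F(x,z)$ for all $F\ge0$.*

*(d) If every $\mathcal D_l=[M]$, then $\mathbb P(\mathcal A)=1$, and $X^*$ has the law of $X_m$ and is independent of $Z_m$.*

*Proof.* Define nonnegative weights

$$
p_l=\mathbf 1_{\mathcal D_l}(Z_l)\frac{\nu(Z_{l+1})}{P_l(Z_l,Z_{l+1})},\qquad q_l=\mathbf 1_{\mathcal D_l}(Z_l)-p_l,\qquad b_l=\mathbf 1_{\mathcal D_l^c}(Z_l).
$$

Put $p_{-1}=1$ and $X_{-1}=X_0$, and let $\mathcal G_{-1}$ be trivial. Since $p_l+q_l+b_l=1$ for $l\ge0$, telescoping gives

$$
1=\sum_{l=-1}^{m-1}p_lq_{l+1}\cdots q_{m-1}+\sum_{l=0}^{m-1}b_lq_{l+1}\cdots q_{m-1}.
$$

Given $\mathcal G_m$, select an index $\kappa=l$ with probability $p_lq_{l+1}\cdots q_{m-1}$. With the remaining probability select no index. Let $\mathcal A$ be the event that an index is selected. On $\{\kappa=l\}$, draw $X^*$ afresh from the conditional law of $X_m$ given $\mathcal G_l$. Off $\mathcal A$, put $X^*=X_m$.

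Let $Q_l(z,\cdot)=\mathbf 1_{\mathcal D_l}(z)(P_l(z,\cdot)-\nu)$. This is a nonnegative kernel with row sums at most $\rho$. For every function $\varphi$,

$$
\mathbb E[q_l\varphi(Z_{l+1})\mid\mathcal G_l]=Q_l\varphi(Z_l),\qquad\mathbb E[p_l\varphi(Z_{l+1})\mid\mathcal G_l]=\mathbf 1_{\mathcal D_l}(Z_l)\,\nu(\varphi).\tag{13}
$$

In particular, $\mathbb E[q_{l+1}\cdots q_{m-1}\mid\mathcal G_{l+1}]\le\rho^{m-1-l}$. This proves (a). It also gives

$$
\mathbb P(\mathcal A,\kappa\le j\mid\mathcal G_{j+1})\le\rho^{m-1-j},\qquad\mathbb P(\kappa=l\mid\mathcal G_l)\le\rho^{m-1-l}.\tag{14}
$$

For (b), Cauchy–Schwarz gives

$$
\|X_m-X_l\|^2\le2\sum_{j=\max(l,0)}^{m-1}(m-j)^2\|X_{j+1}-X_j\|^2.
$$

The $j$th increment is $\mathcal G_{j+1}$-measurable, so the first part of (14) yields $\mathbb E[\|X_m-X_\kappa\|^2;\mathcal A]\le C\Lambda_m$. By the second part and the definition of $X^*$,

$$
\mathbb E[\|X^*-X_\kappa\|^2;\mathcal A]\le\sum_{l=-1}^{m-1}\rho^{m-1-l}\,\mathbb E\|X_m-X_l\|^2\le C\Lambda_m .
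$$

Together these prove (b).

For $l\ge0$ let $\mu_l=\nu Q_{l+1}\cdots Q_{m-1}$, and let $\mu_{-1}=\mathrm{law}(Z_0)Q_0\cdots Q_{m-1}$. By (13),

$$
\mathbb P(\kappa=l,Z_m=z\mid\mathcal G_l)=\mathbf 1_{\mathcal D_l}(Z_l)\mu_l(z),
$$

where the indicator is omitted for $l=-1$. Multiply by $\mathbb E[F(X_m,z)\mid\mathcal G_l]$, take expectations, and sum over $l$ and $z$. We obtain

$$
\mathbb E[F(X^*,Z_m);\mathcal A]\le\sum_z\Big(\sum_{l=-1}^{m-1}\mu_l(z)\Big)\mathbb EF(X_m,z).\tag{15}
$$

If every $\mathcal D_l=[M]$, then $\mathbb P(\mathcal A)=1$ and (15) is an equality for all $F$. This proves (d).

Finally, iterating $\Pi=\Pi P_l\ge\Pi(\mathcal D_l)\nu+\Pi Q_l$ gives $\sum_{l\ge0}\mu_l\le4\Pi$. If $Z_0\sim\Pi$, then also $\mu_{-1}\le\Pi$, and (15) proves (c). $\square$

In Appendices C and D, epoch $m$ runs from round $s_m$ to round $s_{m+1}-1$, and the first $B$ epochs cover all rounds $r<R$. We put $X_m=\theta^{s_m}$ and $Z_m=z_{s_m}$, and let $\mathcal G_m$ be generated by $s_0,\dots,s_m$ and $z_0,\dots,z_{s_m}$. With $e_m,\Xi_m$ as in Lemma B.1, define the finite sums

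$$
\mathbf e=\sum_{m<B}\mathbb Ee_m,\qquad\boldsymbol\Xi=\sum_{m<B}\mathbb E\Xi_m,\qquad\mathbf D=\sum_{m<B}\mathbb E\|X_{m+1}-X_m\|^2 .
$$

By the definition of $\Lambda_m$, (9) and (11),

$$
\sum_{m<B}\Lambda_m\le C\mathbf D,\qquad L\mathbf D\le36\delta\mathbf e+6L\boldsymbol\Xi,\qquad\mathcal E_R\le3\mathbf e+L\boldsymbol\Xi.\tag{16}
$$

In both proofs, the constants $C$ do not depend on $\delta$ until $\delta$ has been fixed.

## C Proof of Theorem 4.1

Set all rates to zero from round $R$ on. Take $U=n=6t_{\rm mix}$, $s_m=mn$ and $c=\delta/6$. Lemma B.1 applies to every epoch. By Lemma B.2(i), so does Lemma B.3(d). Write $\Omega=\Delta+\sigma^2/L+LV\Sigma_R$.

**The accumulated noise.** Evaluate $\Xi$ and $N_U$ of epoch $m$ at a deterministic point $x$. Let $F_m(x,z)$ and $\bar N_m(x,z)$ be their expectations when the epoch starts in state $z$.

Each $N_j$ is $2\delta$-Lipschitz in $x$ and has norm at most $\delta\sigma/L$. So $\sqrt{F_m(\cdot,z)}$ is $3\delta$-Lipschitz by Minkowski's inequality, and $F_m\le\sigma^2/L^2$. By (3), the law of $Z_m$ is within $2^{-m}$ of $\Pi$. Since $X^*$ is independent of $Z_m$, (8) gives

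$$
\mathbb EF_m(X^*,Z_m)\le4V(\Sigma_{s_{m+1}}-\Sigma_{s_m})+2^{-m}\sigma^2/L^2.\tag{17}
$$

By the Markov property and Lemma B.3(b),

$$
\mathbb E\Xi_m=\mathbb EF_m(X_m,Z_m)\le2\,\mathbb EF_m(X^*,Z_m)+C\delta^2\Lambda_m.
$$

Summing over $m$ gives

$$
L\boldsymbol\Xi\le C\Omega+C\delta^2L\mathbf D.\tag{18}
$$

**The cross term.** The inner product in (10) has expectation $\mathbb E\langle g(X_m),\bar N_m(X_m,Z_m)\rangle=I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=\mathbb E\langle g(X^*),\bar N_m(X^*,Z_m)\rangle,\\
I_2&=\mathbb E\langle g(X_m)-g(X^*),\bar N_m(X^*,Z_m)\rangle,\\
I_3&=\mathbb E\langle g(X_m),\bar N_m(X_m,Z_m)-\bar N_m(X^*,Z_m)\rangle.
\end{aligned}
$$

The function $\bar N_m(x,\cdot)$ has $\Pi$-mean zero, so Lemma B.3(d) gives

$$
|I_1|\le2^{1-m}\frac{\delta\sigma}L\mathbb E\|g(X_m)\|\le\frac{2^{-m}}L\big(\sigma^2+\mathbb E\|g(X_m)\|^2\big).
$$

Since $\|g(X_0)\|^2\le2L\Delta$, we have $\mathbb E\|g(X_m)\|^2\le4L\Delta+2L^2m\mathbf D$.

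Next, $\|\bar N_m\|^2\le F_m$, so $|I_2|\le CL\Lambda_m+L\,\mathbb EF_m(X^*,Z_m)$.

Finally, $\sum_{i<n}\|H_{s_m+i}g(X_m)\|\le\sqrt{\delta e_m/L}$, so

$$
|I_3|\le2L\,\mathbb E\big[\|X_m-X^*\|\sqrt{\delta e_m/L}\big]\le\tfrac14\mathbb Ee_m+CL\Lambda_m .
$$

**Conclusion.** Sum the expectation of (10) over the epochs and insert these three bounds together with (17) and (18). This gives $\mathbf e\le C\Omega+CL\mathbf D$.

For small $\delta$, (16) and (18) give $L\mathbf D\le72\delta\mathbf e+C\Omega$. Hence $\mathbf e\le C\Omega+C\delta\mathbf e$. Fix a universal $\delta$ small enough to absorb the last term. Then $\mathbf e$, $L\mathbf D$ and $L\boldsymbol\Xi$ are all at most $C\Omega$, and (16) completes the proof. $\square$

## D Proof of Theorem 4.2

**Epochs of random length.** Define the deterministic sequences

$$
a_0=0,\qquad n_m=\lfloor\delta/(L\bar\eta^{a_m})\rfloor,\qquad a_{m+1}=a_m+n_m.
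$$

By (7), $\bar\eta^r$ is positive and nonincreasing. With $c=\delta/4$, the $n_m$ are nondecreasing and at least $4t_*$.

Let $U_m$ be uniform on $\{n_m+1,\dots,2n_m\}$, independently of each other and of the chain. Put $s_0=0$ and $s_{m+1}=s_m+U_m$. These variables serve only the analysis. Let $B$ be the least index with $a_B\ge R$. Since $s_m\ge a_m$, the first $B$ epochs cover all $r<R$.

For $r\ge a_m$, condition (7) gives

$$
\eta_k^r\le\frac\delta{Ln_m},\qquad0\le\eta_k^r-\eta_k^{r+1}\le\frac\delta{n_m}\eta_k^r.\tag{19}
$$

So Lemma B.1 applies to every epoch. Moreover, no rate falls by more than half during $2n_m$ such rounds.

The chain $(Z_m)$ has kernels $\frac1{n_m}\sum_{j=n_m+1}^{2n_m}T^j$, and each $Z_m$ has law $\Pi$. By Lemma B.2(ii), Lemma B.3 applies with $\mathbb P(Z_m\notin\mathcal D_m)\le64v(n_m)$.

**Removing the weights.** Fix $m$ and drop it from $n_m,s_m,U_m$. Define

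$$
F_m(x,z)=\frac1{n^3}\sum_{j=1}^{2n}\mathbb E\Big[\Big\|\sum_{i<j}\xi(x,z_i)\Big\|^2\ \Big|\ z_0=z\Big].
$$

With $S_j=\sum_{i<j}\xi(X_m,z_{s+i})$, summation by parts gives

$$
N_j=H_{s+j}S_j+\sum_{i=1}^j(H_{s+i-1}-H_{s+i})S_i.
$$

By (19), we can write $N_j=H_sY_j$ with $\|Y_j\|\le\|S_j\|+\frac\delta n\sum_{i\le2n}\|S_i\|$. Since $U$ is uniform and independent of the chain and of the earlier epochs,

$$
\mathbb E\Big[\|Y_U\|^2+\frac1n\sum_{j<U}\|Y_j\|^2\ \Big|\ \mathcal G_m\Big]\le(4+12\delta^2)n^2F_m(X_m,Z_m)\le5n^2F_m(X_m,Z_m).
$$

Put $\mathbf F=\sum_{m<B}\mathbb EF_m(X_m,Z_m)$. It follows that $L^2\boldsymbol\Xi\le5\delta^2\mathbf F$.

We also have $e_m\ge\frac n2\langle g(X_m),H_sg(X_m)\rangle$. Young's inequality therefore gives

$$
|\langle g(X_m),N_U\rangle|\le\tfrac14e_m+\frac{2\delta}{Ln^2}\|Y_U\|^2.
$$

Summing the expectation of (10), and then using (16), we obtain

$$
L\mathbf e\le4L\Delta+C\delta\mathbf F,\qquad L^2\mathbf D\le CL\Delta+C\delta^2\mathbf F.\tag{20}
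$$

**Decoupling.** We have $F_m\le8\sigma^2$, and $\sqrt{F_m(\cdot,z)}$ is $6L$-Lipschitz. By (8) and (6), $\sum_z\Pi(z)F_m(x,z)\le C\sigma^2v(n_m)$ for every $x$. Hence Lemma B.3(b) and (c) give

$$
\begin{aligned}
\mathbb EF_m(X_m,Z_m)&\le8\sigma^2\,\mathbb P(\mathcal A^c)+2\,\mathbb E[F_m(X^*,Z_m);\mathcal A]+CL^2\Lambda_m\\
&\le8\sigma^2\,\mathbb P(\mathcal A^c)+C\sigma^2v(n_m)+CL^2\Lambda_m .
\end{aligned}
$$

Sum over $m$ using Lemma B.3(a), (16) and (20):

$$
\mathbf F\le C\sigma^2\sum_{m<B}v(n_m)+CL\Delta+C\delta^2\mathbf F.
$$

Fix a universal $\delta$ small enough to absorb the last term. Then (16) and (20) yield

$$
\mathcal E_R\le C\Delta+\frac{C\sigma^2}L\sum_{m<B}v(n_m).\tag{21}
$$

For $a_m\le r<a_{m+1}$ we have $\delta/4\le L\bar\eta^rn_m\le\delta$, and thus $\ell_r\asymp n_m$. By (6),

$$
v(n_m)\le CL\sum_{r=a_m}^{a_{m+1}-1}\bar\eta^rv(\ell_r).
$$

For $m\le B-2$, all these rounds are below $R$. Since $R\ge\ell_0>n_0$, we have $B\ge2$, and $v(n_{B-1})\le4v(n_{B-2})$. Substituting into (21) proves the theorem. $\square$

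## E Proof of Theorem 4.3

**A quadratic loss.** Give each node one coordinate, started at zero. For $h:[M]\to[-1,1]$ put $\bar h=h-\Pi(h)$ and

$$
\mathcal L_z(\theta)=\sum_k\Big(\frac L2\theta_k^2-\frac{\sigma_k}2\bar h(z)\theta_k\Big).
$$

Assumption 2 holds. Let all nodes use the rate $\lambda_r/L$, where $\lambda_r\le3/n$. Then $\|\nabla\mathcal L(\theta^r)\|^2=\sigma^2Y_r^2/4$, where $Y_0=0$ and $Y_{r+1}=(1-\lambda_r)Y_r+\lambda_r\bar h(z_r)$. For $j\le n$,

$$
\sum_{i=r}^{r+j-1}\lambda_i\bar h(z_i)=Y_{r+j}-Y_r+\sum_{i=r}^{r+j-1}\lambda_iY_i.
$$

Square this identity, apply Cauchy–Schwarz, and sum over $r$:

$$
\sum_{r<R-n}\mathrm{Var}_\Pi\Big(\sum_{i=r}^{r+j-1}\lambda_ih(z_i)\Big)\le33\sum_{r<R}\mathbb EY_r^2.\tag{22}
$$

**Part (a).** We may assume $V>0$. By continuity, choose $h$ and $\omega\in(0,\pi)$ with $s_h(\omega)\ge V/2$. Put $a_i=2+\cos(\omega i)$, $\lambda_i=a_i/n$ and $j=n$.

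For each lag $l$, the average of $a_ia_{i+l}$ over $n$ consecutive indices tends to $4+\frac12\cos(\omega l)$, uniformly in the first index. The covariances are summable, so uniformly in $r$,

$$
\frac1n\mathrm{Var}_\Pi\Big(\sum_{i=r}^{r+n-1}a_ih(z_i)\Big)\longrightarrow4s_h(0)+\tfrac12s_h(\omega)\ge V/4 .
$$

For all large $n$ and $R\ge2n$, (22) therefore gives $\sum_{r<R}\mathbb EY_r^2\ge cRV/n$. The rates lie between $1/(Ln)$ and $3/(Ln)$. Hence $\mathcal E_R\ge c\sigma^2VR/(Ln^2)\ge cLV\Sigma_R$.

**Part (b).** Take $\lambda_r=L\eta\in[1/n,2/n]$, and let $h,j$ attain the maximum in $v(n)$. For $R\ge2n$, (22) gives $W(\eta,R)\ge\sigma^2v(n)/264$.

For the other term, use the standard noiseless Huber loss. It vanishes at zero, and its derivative is $Ly$ clipped to $[-\epsilon,\epsilon]$. Put $\epsilon^2=\Delta/(1/L+\eta R)$ and start at $y=\epsilon(1/L+\eta R)$. The initial gap is at most $\Delta$, and the gradient equals $\epsilon$ for $R$ rounds. Thus, for every $R$,

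$$
W(\eta,R)\ge\tfrac13L\Delta\min\{1,n/R\}.\tag{23}
$$

This proves the lower bound. For $n\ge Ct_*$, Theorem 4.2 gives the matching upper bound.

**Part (c).** For $\eta\le1/L$, smoothness gives $\mathcal L(\theta^{r+1})\le\mathcal L(\theta^r)-\frac\eta2\|g(\theta^r)\|^2+\frac\eta2\sigma^2$. Hence

$$
W(\eta,R)\le\frac{2\Delta}{\eta R}+\sigma^2.\tag{24}
$$

In view of (23), it remains to prove $W(\eta,R)\ge c\sigma^2$. We use one coordinate per state. A visit to state $a$ seeds coordinate $a$, which then grows while the chain remembers the visit. The recursion resembles the Shiryaev–Roberts statistic from change detection.

Set

$$
\gamma=10^{-3},\qquad\alpha=\gamma L\eta,\qquad t=\big\lceil32\alpha^{-1}\ln(1/(\alpha\gamma))\big\rceil.
$$

The hypothesis, with $C$ large, gives $t<t_*$ and $R\ge2t+2$. For each state $a$, choose a set $B_a$ with $\bar T_t(a,B_a)-\Pi(B_a)=\|\bar T_t(a,\cdot)-\Pi\|_{\rm TV}$. Put $h_a=\mathbf 1_{B_a}-\Pi(B_a)$. Because $t<t_*$, for every $r$,

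$$
\mathbb E\sum_{j=1}^th_{z_r}(z_{r+j})>t/8.\tag{25}
$$

Let $A_z=\mathrm{diag}(h_a(z))_{a\in[M]}$, and define on $\mathbb R^M$

$$
\varphi_z(y)=\gamma\Big(\frac{\|y\|^2}{64}-\frac{\langle y,A_zy\rangle}{2(1+\|y\|^2)}-\gamma y_z\Big).
$$

With $u=\|y\|^2$, the second fraction has gradient

$$
\frac{A_zy}{1+u}-\frac{\langle y,A_zy\rangle\,y}{(1+u)^2}.
$$

Since $\|A_z\|\le1$, this gradient has norm at most 1. Its derivative has norm at most $1+\frac{5u}{(1+u)^2}+\frac{4u^2}{(1+u)^3}\le3$.

As $\sum_z\Pi(z)A_z=0$, the mean $\varphi=\sum_z\Pi(z)\varphi_z$ is a strongly convex quadratic, with $\nabla\varphi(y)=\gamma(y/32-\gamma\Pi)$. Each $\nabla\varphi_z$ is 1-Lipschitz, and $\|\nabla\varphi_z-\nabla\varphi\|\le1$.

Let $\mathcal L_z(\theta)=\sum_k(\sigma_k^2/L)\,\varphi_z(L\theta_k/\sigma_k)$, omitting nodes with $\sigma_k=0$. Start every $L\theta_k/\sigma_k$ at the minimizer $y^0=32\gamma\Pi$. Assumption 2 holds. All rescaled blocks follow the same sequence $y^r$, and $\|\nabla\mathcal L(\theta^r)\|=\sigma\|\nabla\varphi(y^r)\|$.

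Writing $u_r=\|y^r\|^2$, the gradient formula gives

$$
y_a^{r+1}=(1+\alpha w_a^r)\,y_a^r+\alpha\gamma\mathbf 1\{z_r=a\},\qquad|w_a^r|\le2,\qquad w_a^r\ge h_a(z_r)-\tfrac1{32}-2u_r .
$$

All coordinates stay nonnegative. For $a=z_r$ we have $y_a^{r+1}\ge\alpha\gamma$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
u_{r+t+1}\ge\ln y_{z_r}^{r+t+1}\ge\ln(\alpha\gamma)+\alpha\sum_{j=1}^t\Big(h_{z_r}(z_{r+j})-\tfrac1{32}-2u_{r+j}-4\alpha\Big).
$$

Take expectations. By (25), the bound $4\alpha\le1/32$, and the choice of $t$,

$$
\mathbb Eu_{r+t+1}+2\alpha\sum_{j=1}^t\mathbb Eu_{r+j}\ge\ln(\alpha\gamma)+\frac{\alpha t}{16}\ge\frac{\alpha t}{32}.
$$

Sum over $r<R-t-1$ and use $\alpha t\ge1$. This gives $\frac1R\sum_{r<R}\mathbb Eu_r\ge1/192$.

Finally, $\|\nabla\varphi(y^r)\|^2\ge\gamma^2(u_r/2048-\gamma^2)$. Since $1/(192\cdot2048)>2\gamma^2$, we conclude that $W(\eta,R)\ge\gamma^4\sigma^2$. $\square$

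## F Proofs of the corollaries

**Corollary 1.** The rate follows from (5) and Theorem 4.1.

For the limit, let $u_r$ be either $\|g(\theta^r)\|$ or $(\mathbb E\|g(\theta^r)\|^2)^{1/2}$. In both cases $|u_{r+1}-u_r|\le L\bar\eta^r(u_r+\sigma)$. The bounded ratios and Theorem 4.1 give $\sum_r\bar\eta^ru_r^2<\infty$, almost surely in the first case. Hence $\liminf u_r=0$.

Fix $\epsilon>0$. Since $\bar\eta^r\to0$, for large $r$ the sequence $\max\{u_r,\epsilon\}$ can change only when $u_r\ge\epsilon/2$. The change is then at most a fixed multiple of $\bar\eta^ru_r^2$. So this sequence converges, and its limit must be $\epsilon$. Thus $u_r\to0$. $\square$

**The ratio condition cannot be dropped.** Consider two scalar blocks $x,y$ without noise, with rates $\alpha_r=(r+1)^{-0.6}$ and $\beta_r=(r+1)^{-1}$. These satisfy the summability conditions of Ye et al. Let $b(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$, $w_i=2^{-i-1}$, and

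$$
\mathcal L(x,y)=\psi(x)+\sum_{i\ge1}b(x-5i)\sin(y-y_i).
$$

Here $-\psi'$ is continuous. It equals $\epsilon_i\in(0,w_i]$ on $[5i-3,5i-2]$ and $w_i$ on $[5i-1,5i+1]$. It is linear between these intervals and constant for $x\le2$. For any choice of $\epsilon_i$ and $y_i$, the loss is bounded below and has a bounded Lipschitz gradient.

Start at $(2,0)$ and choose these numbers inductively. Let $y_i$ be the value of $y$ after $x$ has passed the first $i-1$ bumps. Steps in $x$ are shorter than $1/2$, so a small enough $\epsilon_i$ delays the arrival at $5i-1$ until $\beta_r/\alpha_r\le w_i^2/100$.

On bump $i$, as long as $|y-y_i|\le w_i/4$, we have $-\partial_x\mathcal L\in[w_i/2,3w_i/2]$. Each step in $y$ is then at most $w_i/50$ times the step in $x$. So the bound on $|y-y_i|$ persists while $x$ crosses the bump. Some iterate has $|x-5i|\le1/2$, and there $|\partial_y\mathcal L|>0.4$. This occurs for every $i$, so the gradient does not tend to zero.

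**Corollary 2.** We begin with the upper bound. Letting $\eta\to0$ gives $W^*\le2L\Delta$. Taking $\eta=1/L$ in (24) gives $W^*\le2\Upsilon+\sigma^2$.

For any $n$, put $n'=\max\{n,\lceil t_*/c\rceil\}$, with $c$ from (7). If $n'\le R$, apply Theorem 4.2 with $\eta=1/(Ln')$ and use (6). Otherwise use $W^*\le2L\Delta$. In both cases,

$$
W^*\le C\Big(\frac{L\Delta(n+t_*)}R+\sigma^2v(n)\Big).
$$

These three estimates give the upper bound.

For the lower bound, fix $\eta$ and let $n=\lceil1/(L\eta)\rceil$. If $n>R/2$, then (23) gives $W\ge L\Delta/6$, which suffices because $t_*\le R$. Otherwise Theorem 4.3(b) gives $W\ge c\Upsilon$ and $W\ge cL\Delta n/R$. If $Cn\ln(2n)\le t_*$, then Theorem 4.3(c) also gives $W\ge c\sigma^2$. If not, then $n\ge ct_*/\ln(2t_*)$. Either alternative supplies the second term. $\square$
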